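# Policy Gradients from a Single Selection Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

When strategic agents compete for a scarce treatment, a change in the selection criterion moves both their behavior and the admission threshold. Sahoo and Wager estimate the resulting policy gradient by scoring each agent with a different, randomly perturbed criterion. We ask whether the criterion has to be varied at all, and show that it does not. First, the full gradient can be estimated consistently with no experiment, from the fluctuations of the threshold that finite cohorts produce on their own. Second, any method that relies on threshold variation alone needs $\exp(\Omega(\delta^{-1/3}))$ agents in the worst case to reach error $\delta$. Third, announcing a small lottery, with the same criterion and threshold for everyone, reaches error $\delta$ with $\tilde O(d\delta^{-4})$ agents when there are $d$ covariates. This is optimal up to logarithms. For $\delta\le 1/d$, every experiment that instead varies criteria and thresholds, even adaptively, needs $\Omega(d^2\delta^{-4})$ agents.

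## 1 Introduction

Institutions that allocate a scarce treatment often score applicants with a linear criterion and accept those at the top. Applicants direct their effort toward whatever the criterion rewards, and their combined effort determines the score needed for acceptance. Sahoo and Wager (2025) model this interaction and give a consistent estimator of the policy gradient, which is the derivative of the equilibrium policy value with respect to the criterion.

Their estimator uses an experiment in which applicants in the same cohort are scored with different weights. Many institutions cannot run such an experiment, because the weights are published or set by law. Yet it seems hard to avoid. The gradient describes how agents would react to a change in each of $d$ weights, and under a single criterion none of these reactions is ever seen.

In this work, we study what can be learned without ever deploying a second criterion. We find that the whole gradient can be learned, without parametric assumptions on the agents' costs. We also find that, in high dimensions, perturbing the criterion is an inefficient way to learn it.

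In Section 2, we recall the model and add one instrument: an agent may be told that, with some probability, their case will be decided by lottery. In Section 3, we express the policy gradient through the response to this lottery. We then prove a reflection identity, which recovers the response to a lottery that was never offered from the responses to different thresholds.

In Section 4, we use the identity to estimate the gradient from the unperturbed system, and we show that threshold variation is an exponentially slow source of information. In Section 5, we analyze the lottery experiment and compare it with all experiments on the criterion. The table summarizes the sample sizes, omitting constant factors.

| What the experiment varies | Agents needed for error $\delta$ | Result |
|---|---|---|
| Threshold | at least $\exp(\Omega(\delta^{-1/3}))$ | Theorem 5 |
| Criterion and threshold | at least $d\min(d,1/\delta)\,\delta^{-4}$ | Theorem 7 |
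| Lottery probability | at most $d\,\delta^{-4}\log^2(1/\delta)$ | Theorem 6 |
| All three | at least $d\,\delta^{-4}$ | Theorem 7 |

### 1.1 Related Work

Our model and estimand are those of Sahoo and Wager (2025), who adapt the local experiments of Wager and Xu (2021). Other methods for learning with strategic agents also vary the deployed rule (Björkegren et al., 2020; Izzo et al., 2021; Munro, 2025). Hikima and Takeda (2025) and Du et al. (2026) give sample complexity bounds for such finite-difference methods in performative prediction. Our estimators hold the criterion fixed, and our lower bound applies to every way of varying a linear threshold rule.

A second line of work estimates a model of behavior and then optimizes against it. Bracale et al. (2025) recover a common Bregman cost by optimal transport, Chen et al. (2024) learn responses over finitely many actions, and Bong (2026) estimates manipulation buffers for quadratic costs. In our setting each agent has their own unknown convex cost. We do not recover these costs, which a single criterion does not identify.

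Our starting point, Proposition 1, is an instance of Slutsky symmetry, and using that symmetry to trade many perturbations for one is an old idea. It underlies the index of discouragement in optimal taxation (Mirrlees, 1976) and equilibrium propagation in neural networks (Scellier and Bengio, 2017). The closest work on experiments is by Georgiadis and Powell (2022), who show when one A/B test reveals the best local adjustment of an incentive contract. Their extension to multidimensional effort uses a number of test contracts that grows with the dimension. Castro-Pires and Georgiadis (2026) use experimental variation in incentives to identify selection effects. To our knowledge, the reflection identity, estimation without an experiment, and the separations in the table are new.

Finally, randomized admission has been studied as a way to shape incentives (Braverman and Garg, 2020; Liu et al., 2022), whereas we use it for measurement. Treating finite-population noise as an instrument is in the spirit of Gabaix and Koijen (2024). Our lower bounds borrow oscillating alternatives from deconvolution (Fan, 1991), and the argument that a query informs only one direction from derivative-free optimization (Shamir, 2013). The latter does not apply directly, because each agent here reveals a whole vector of covariates. We construct populations in which the informative parts of these vectors cancel.

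### 1.2 Motivating Example

A college ranks applicants by a published weighted average of $d$ grades and test scores. It would like to know whether different weights would admit students who benefit more, once applicants and the cutoff have adjusted.

The college has three options. It can consult its archive, in which the cutoff has moved from year to year by chance. It can give applicants individually perturbed weights. Or it can tell half of the applicants, before they prepare, that their file has a small chance of being set aside and decided by lot. We show that each option answers the question, and that the third has the best worst-case dependence on the number of weights.

## 2 Model

### 2.1 Dynamic Model

Fix $d\ge2$ and $q\in(0,1)$. The decision maker uses a criterion $\beta\in\mathbb S^{d-1}$ and can treat a fraction $1-q$ of the agents. In period $t$, a fresh cohort of $n$ agents learns $\beta$ and the previous threshold $S^{t-1}$, and reports covariates $X_i^t$. The new threshold $S^t$ is the $\lceil qn\rceil$-th smallest of the scores $\beta^TX_i^t$. Treatments are $W_i^t=\mathbb I(\beta^TX_i^t>S^t)$, and the outcomes $Y_i^t=Y_i^t(W_i^t)$ are observed. We call this the *unperturbed system*.

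### 2.2 Agent Behavior

Each agent has a type $(Z,c,Y(0),Y(1))$, drawn independently from a distribution $F$. It consists of raw covariates, a cost of modifying them, and potential outcomes. Write $\Delta=Y(1)-Y(0)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

An *offer* is a triple $(\beta,s,v)$ with *stake* $v\in[0,1]$. It tells the agent that the rule $\mathbb I(\beta^TX>s)$ applies with probability $v$, and that otherwise the decision ignores their report. The agent chooses
$$x=\operatorname*{argmax}_{x'\in\mathbb R^d}\ \big\{v\,(1-\Phi(s-\beta^Tx'))-c(x'-Z)\big\}$$
and reports $X=x+\epsilon$, where $\epsilon\sim N(0,I_d)$ is independent of the type. The case $v=1$ is the model of Sahoo and Wager with unit noise and interior best responses.

**Assumption 1.** Each cost $c$ is twice continuously differentiable and minimized at $0$. Its Hessian satisfies $\nabla^2c\succeq I_d$ and is $1$-Lipschitz in operator norm.

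**Assumption 2.** $\mathbb E[ZZ^T]\preceq I_d$, and $|Y(0)|,|Y(1)|\le1$.

Let $\mathcal F_d$ be the class of distributions satisfying both assumptions. For the college, this class allows infinitely many kinds of students, and it allows effort in one subject to make another subject easier or harder. The noise is large enough for the contraction condition of Sahoo and Wager to hold.

Throughout, $C$ and the constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $q$. The same holds for the meaning of "sufficiently small."

### 2.3 Properties of Agent Best Response

Define the agent's *margin* $u=s-\beta^Tx$, passing probability $p=1-\Phi(u)$, and *marginal incentive* $\lambda=v\phi(u)$. Let $c^*$ be the convex conjugate of $c$, and call $g(\lambda)=\nabla c^*(\lambda\beta)$ the *effort path*. The first-order condition reads
$$x=Z+g\big(v\phi(s-\beta^Tx)\big).\tag{2.1}$$
Set $h=g'(\lambda)$ and $J=(1+v\phi'(u)\beta^Th)^{-1}$. We write $y_\perp$ for the projection of $y$ orthogonal to $\beta$, and $\nabla_\beta$ for the gradient on the sphere.

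**Proposition 1.** *Under Assumption 1, the best response is unique and continuously differentiable in the offer. Moreover, $J\in[4/5,4/3]$ and*
$$(-\partial_sp,\ \nabla_\beta p)=\phi(u)J\,(1,\ x_\perp+\lambda h_\perp)=\partial_v\big[v\phi(u)\,(1,x_\perp)\big].\tag{2.2}$$

The reason is a symmetry. The effect of a higher weight on mathematics on a student's current overall score equals the effect of a stronger overall incentive on their mathematics grade. The second effect can be observed for all subjects at once.

## 3 Mean-Field Results

By (2.2), at stake $1$ there is a unique equilibrium threshold $s(\beta)$ at which $\mathbb E[p]=1-q$. The equilibrium policy value is $V_{\rm eq}(\beta)=\mathbb E[Y(0)+\Delta p]$, evaluated at the offer $(\beta,s(\beta),1)$. Our target is the policy gradient $\tau=\nabla_\beta V_{\rm eq}(\beta)$.

From now on $\beta$ is fixed, and $x(s,v)$ denotes the best response to $(\beta,s,v)$. For a weight $f\in\{1,\Delta\}$, define
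$$M_f(s,v)=v\,\mathbb E\big[f\phi(u)(1,x_\perp)\big],\qquad (A_f,B_f)=\partial_vM_f(s(\beta),1)\in\mathbb R\times\mathbb R^d.$$
Since $\phi(u)$ is the density of an agent's score at $s$, the function $M_f$ records the mass and covariates of agents who land on the threshold.

**Corollary 2.** *For every $F\in\mathcal F_d$,*
$$\tau=B_\Delta-\frac{A_\Delta}{A_1}B_1.\tag{3.1}$$

It therefore suffices to learn how the population responds to the stake. The unperturbed system varies only the threshold, and this is a different intervention. A lower stake weakens everyone's incentive. A higher threshold strengthens the incentive of agents above it and weakens that of agents below it. We also cannot follow an agent from one threshold to another, since each agent is seen only once.

The next result overcomes both difficulties. Fix $v\in(0,1)$ and put $\ell=2\log(1/v)$. For a function $\psi$ on $\mathbb R\times\mathbb R^d$, define
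$$\mathcal R_v\psi(s,x)=\sum_{\pm}\frac{|t\pm m|}{2m}\,\psi(\beta^Tx\pm m,\ x),\qquad t=s-\beta^Tx,\quad m=\sqrt{t^2-\ell},$$
when $t^2>\ell$, and set $\mathcal R_v\psi(s,x)=0$ otherwise.

**Theorem 3 (Reflection identity).** *For every agent satisfying Assumption 1 and every measurable $\psi\ge0$,*
$$\int_{\mathbb R}\psi\big(s,x(s,v)\big)\,ds=\int_{\mathbb R}\mathcal R_v\psi\big(s,x(s,1)\big)\,ds.$$

A student works equally hard when comfortably above the cutoff and when equally far below it. Any effort chosen under a lottery is thus also chosen at two full-stake thresholds, one on each side of the student's expected score. The weights in $\mathcal R_v$ combine the two so that the unknown curvature of the cost cancels. Because $\mathcal R_v$ does not depend on the type, the identity can be averaged over any population.

## 4 Learning from Threshold Variation

With finite cohorts, the threshold never comes to rest. Its fluctuations are caused by the previous cohort, so they are independent of the types in the current one.

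**Theorem 4.** *Fix a cohort size $n\ge1/(1-q)$. There are estimators $\hat\tau_T$, computed from the first $T$ periods of the unperturbed system, such that $\hat\tau_T\to\tau$ almost surely for every $F\in\mathcal F_d$ and every initial threshold.*

A college's archive thus determines the direction in which its weights should move, even if they have never changed. To ask how much data is needed, we consider general experiments.

**Definition 1.** A *design* makes offers $(\beta_i,s_i,v_i)$ to $N$ independent agents. Each offer may be any randomized function of the earlier data. The design is told $s(\beta)$, observes reports and outcomes, and returns an estimate $\hat\tau$. It is *$\delta$-accurate* if $\mathbb P(\|\hat\tau-\tau\|\le\delta)\ge0.9$ for all $F\in\mathcal F_d$. A *criterion design* always uses $v_i=1$. A *threshold design* always uses $v_i=1$ and $\beta_i=\beta$.

Our lower bounds hold even if both potential outcomes of every agent are revealed, so the actual allocation of treatments plays no role in them. The unperturbed system is then a threshold design, and the experiment of Sahoo and Wager is a criterion design.

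**Theorem 5.** *For sufficiently small $\delta$, every $\delta$-accurate threshold design has $N\ge\exp(\delta^{-1/3}/C)$. This remains true if accuracy is required only for finitely supported $F$.*

The bound allows arbitrarily large, deliberately chosen changes of threshold. The obstacle is therefore not the small size of the natural fluctuations. Moving the threshold translates the pattern of effort along the score axis, and the noise blurs the details of that pattern on which the gradient depends.

## 5 Learning via Lotteries

We now estimate (3.1) directly from one cohort of even size $n$. All agents are told the same criterion $\beta$ and threshold $s$. Half of them have stake $v_i=1$, and half have stake $v_i=1-b$.

After reports are submitted, we draw independent $O_i\sim{\rm Bernoulli}(v_i)$. Agents with $O_i=1$ are ranked together, and those above the empirical $q$-quantile of their scores are treated. A random fraction $1-q$ of the remaining agents is also treated. The capacity constraint thus holds up to rounding.

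Let $L=\lceil2\log(1/b)\rceil$. Let $K$ be the function that vanishes outside $[L^{-2},1+L^{-2}]$, is a polynomial of degree less than $L$ on that interval, and satisfies $\int KP=P(0)$ for all polynomials $P$ of degree less than $L$. The gap at the origin means that the estimator uses only agents whose treatment is unaffected by small movements of the realized threshold. With $U_i=\beta^TX_i-s$, define
$$H_i^1=K(U_i),\qquad H_i^\Delta=\big(K(U_i)-K(-U_i)\big)Y_i,\qquad \hat M_f(v)=\frac2n\sum_{i:\,v_i=v}O_iH_i^f\,(1,X_{i\perp}).$$
The estimator is
$$(\hat A_f,\hat B_f)=\frac{\hat M_f(1)-\hat M_f(1-b)}{b},\qquad\hat\tau=\hat B_\Delta-\frac{\hat A_\Delta}{\hat A_1}\hat B_1.$$

**Theorem 6.** *Let $F\in\mathcal F_d$ and let $b$ be sufficiently small. If $|s-s(\beta)|\le b$ and $n\ge dL^2b^{-4}$, then $\|\hat\tau-\tau\|\le Cb$ with probability at least $0.9$. In particular, for sufficiently small $\delta$, the lottery design is $\delta$-accurate with $O(d\delta^{-4}\log^2(1/\delta))$ agents.*

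The decision maker need not know $s(\beta)$. Running the unperturbed system for $O(\log(1/b))$ periods supplies a suitable $s$ with high probability (Appendix D.2).

Our last result shows that the lottery is nearly optimal, and that varying the criterion cannot match it.

**Theorem 7.** *For sufficiently small $\delta$ and every $d\ge2$:*

1. *every $\delta$-accurate design has $N\gtrsim d\,\delta^{-4}$;*
2. *every $\delta$-accurate criterion design has $N\gtrsim d\min(d,1/\delta)\,\delta^{-4}$.*

*Both bounds hold even if accuracy is required only for populations with four types.*

For $\delta\le1/d$, the lottery therefore saves a factor of order at least $d/\log^2(1/\delta)$ over every criterion design. This includes adaptive designs that use all reported covariates and full knowledge of the behavioral model. In the worst case, a student given perturbed weights is informative about essentially one direction of the gradient, while a student given a lower stake is informative about all of them.

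## 6 Discussion

A single criterion contains the information needed to improve it locally, but the cost of extracting that information depends sharply on the instrument. The threshold and the stake are both scalars, and each identifies the policy gradient. Only the stake does so with polynomially many agents.

Our estimators rely on the model more heavily than that of Sahoo and Wager. They require agents to maximize expected utility and to take the announced lottery into account. They also use the feature of the model that effort does not change potential outcomes. If studying makes a student benefit more from college, then (3.1) omits a term. Comparing a lottery estimate with a criterion experiment along a few directions would test these assumptions.

Several questions remain. The estimator in Theorem 4 is not meant for computation, and we have no upper bound to match Theorem 5. Our lower bounds use nonquadratic costs, so an archive may be far more informative under parametric restrictions. We also do not know whether the logarithm in Theorem 6 is needed, or whether the $d^2$ bound extends to $\delta\gg1/d$.

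## A Standard Results

**Lemma 8 (Assouad; see Tsybakov, 2009, Chapter 2).** *Let laws $P_a$ be indexed by the vertices of a cube, and let $a^j$ be $a$ with coordinate $j$ flipped. Let $\overline{\rm KL}$ be the average of ${\rm KL}(P_a\|P_{a^j})$ over $a$ and $j$. For any estimator of $a$, the expected fraction of wrong coordinates, averaged over $a$, is at least $\frac12\big(1-(\overline{\rm KL}/2)^{1/2}\big)$.*

**Lemma 9.** *The kernel of Section 5 satisfies $\|K\|_1\le\|K\|_2\le e^2L$. Uniformly in $u$, we have $\int K(t)\phi(u\pm t)\,dt=\phi(u)+O(e^{-L})$.*

*Proof.* Expanding in Legendre polynomials gives $\|K\|_2^2=\sum_{j<L}(2j+1)P_j(1+2L^{-2})^2$. For $y\ge1$ we have $P_j(y)\le(y+\sqrt{y^2-1})^j$, which is at most $e^{2j/L}$ here. This proves the first claim.

Fourier inversion gives $\|\phi^{(L)}\|_\infty\le2^{L/2}\sqrt{L!}$. By Taylor's theorem, the error in the second claim is at most $e^2L\,2^{3L/2}/\sqrt{L!}=O(e^{-L})$. ∎

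**Lemma 10.** *Suppose that the points $x_l,x_l'\in\mathbb R^d$, $l\in\{-1,0,1\}$, all lie within distance $r\le1$ of $x_0'$. Then*
$${\rm KL}\Big(\tfrac13\sum_lN(x_l,I)\,\Big\|\,\tfrac13\sum_lN(x_l',I)\Big)\lesssim\Big\|\sum_l(x_l-x_l')\Big\|^2+r^2\max_l\|x_l-x_l'\|^2.$$

*Proof.* Take $x_0'=0$, and write $E_x(\xi)=e^{x^T\xi-\|x\|^2/2}=1+x^T\xi+R_x(\xi)$. The second mixture dominates $\frac13N(0,I)$, so
$${\rm KL}\le\chi^2\le\tfrac13\Big\|\sum_l(E_{x_l}-E_{x_l'})\Big\|^2$$
in $L^2(N(0,I))$. The linear terms give the first term of the bound. Since $\langle R_x,R_y\rangle=e^{x^Ty}-1-x^Ty$, for $\|x\|,\|y\|\le r$ we have
$$\|R_x-R_y\|^2=\sum_{k\ge2}\frac{\|x^{\otimes k}-y^{\otimes k}\|^2}{k!}\le\sum_{k\ge2}\frac{k^2r^{2k-2}}{k!}\|x-y\|^2\lesssim r^2\|x-y\|^2.\qquad∎$$

## B Proofs of Agent Results

We use $\lambda_0:=\phi(0)<0.4$ and $|\phi'|\le1/4$. Assumption 1 implies that $\nabla^2c^*=(\nabla^2c\circ\nabla c^*)^{-1}$ has norm at most $1$ and is $1$-Lipschitz. Hence
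$$g(0)=0,\qquad\|g'\|\le1,\qquad g'\text{ is 1-Lipschitz}.\tag{B.1}$$

### B.1 Proof of Proposition 1

The agent's objective has Hessian $\preceq-\frac34I$. This gives existence and uniqueness, and the implicit function theorem gives differentiability. The range of $J$ follows from $|v\phi'(u)\beta^Th|\le1/4$.

Differentiating (2.1) gives
$$\partial_su=J,\qquad\partial_v\lambda=\phi(u)J,\qquad\partial_vx=\phi(u)Jh.$$
These yield the formula for $\partial_sp$ and the second equality in (2.2).

Now move $\beta$ in a direction $t\perp\beta$. Then $\dot x=\nabla^2c^*(\lambda\beta)(\dot\lambda\beta+\lambda t)$ and $\dot\lambda=v\phi'(u)\dot u$. Because $\nabla^2c^*$ is symmetric,
$$\dot u=-t^Tx-\beta^T\dot x=-t^Tx-\dot\lambda\,\beta^Th-\lambda\,t^Th.$$
Thus $\dot u=-Jt^T(x+\lambda h)$, and $\dot p=-\phi(u)\dot u$ completes the proof. ∎

## C Proofs of Mean-Field Results

**Lemma 11.** *For $F\in\mathcal F_d$ and any offer, the score has second moment at most $3$, and its density at $y$ is at least $\frac34\phi(|y|+3)$. Moreover, $|s(\beta)|\lesssim1$, $A_1\gtrsim1$, and $\partial_vM_f$ is bounded by $C$ and $C$-Lipschitz in $(s,v)$.*

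*Proof.* We have $\|x-Z\|\le\lambda_0$ and $\mathbb P(|\beta^TZ|\le2)\ge3/4$, which give the first two claims. Chebyshev's inequality then bounds $s(\beta)$, and $A_1\ge\frac45\mathbb E\phi(u)\gtrsim1$.

By (2.2), $\partial_vM_f=\mathbb E[f\phi(u)J\,(1,\ Z_\perp+(g(\lambda)+\lambda h)_\perp)]$. By (B.1), both $\phi(u)J$ and $g(\lambda)+\lambda h$ are bounded and Lipschitz in $(s,v)$, with absolute constants. To finish, note that Assumption 2 gives
$$\|\mathbb E[wZ]\|\le\sup|w|\quad\text{for every bounded random scalar }w.\qquad∎\tag{C.1}$$

### C.1 Proof of Corollary 2

The derivatives in (2.2) are $O(1+\|Z\|)$, so we may differentiate under expectations. The implicit function theorem applied to $\mathbb E[p]=1-q$ gives $\nabla_\beta s(\beta)=B_1/A_1$. The chain rule then gives $\tau=B_\Delta-A_\Delta\nabla_\beta s(\beta)$. ∎

### C.2 Proof of Theorem 3

We parametrize thresholds by the margin. Given $u\in\mathbb R$, set
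$$\lambda=v\phi(u),\qquad y=Z+g(\lambda),\qquad w=\beta^Ty,\qquad\kappa=\beta^Tg'(\lambda).$$
By (2.1), $y$ is the best response at threshold $s=w+u$. Also $ds/du=1-u\lambda\kappa\in[3/4,5/4]$, so $u\mapsto s$ is a diffeomorphism of $\mathbb R$. The quantities $\lambda,y,w,\kappa$ depend only on $m=|u|$. The left side of the identity therefore equals
$$\int_0^\infty\sum_\pm\psi(w\pm m,y)\,(1\mp m\lambda\kappa)\,dm.\tag{C.2}$$

The same parametrization at stake $1$, with margin $t$ and $\lambda=\phi(t)$, turns the right side into $\int\mathcal R_v\psi(w+t,y)(1-t\lambda\kappa)\,dt$. Substitute $t=\theta$ and $t=-\theta$, where $\theta=\sqrt{m^2+\ell}$. Then $\phi(\theta)=v\phi(m)$, so $\lambda,y,w,\kappa$ take the same values as in (C.2), and $d\theta=(m/\theta)\,dm$. The coefficient of $\psi(w\pm m,y)\,dm$ is
$$\frac m\theta\Big[\frac{\theta\pm m}{2m}(1-\theta\lambda\kappa)+\frac{\theta\mp m}{2m}(1+\theta\lambda\kappa)\Big]=1\mp m\lambda\kappa,$$
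which agrees with (C.2). ∎

## D Proofs of Learning Results

### D.1 Proof of Theorem 4

The proof has four steps. We embed the model in a compact space, establish ergodicity, show that the stationary law determines $\tau$, and apply minimum-distance estimation.

**Compactness.** Under criterion $\beta$, a cost matters only through its effort path. The paths $g:[0,1]\to\mathbb R^d$ satisfying (B.1) form a compact subset of $C^1$. Let $\bar{\mathcal F}$ be the set of laws of $(Z,g,Y(0),Y(1))$ satisfying (B.1) and Assumption 2. It is tight and weakly closed, hence compact and metrizable.

For laws in $\bar{\mathcal F}$, define $x$ by (2.1), whose right side is a contraction, and define $\tau$ by (3.1). The formulas for derivatives in $s$ and $v$, Lemma 11 and Theorem 3 remain valid, since they use the cost only through (2.1) and (B.1).

The quantities $x,u,h,J$ are jointly continuous in $(Z,g,s,v)$. Thus $\mathbb E[p]$ is jointly continuous in $(F,s)$ and strictly decreasing in $s$, so $s(\beta)$ is continuous in $F$. Since $\|Z\|$ is uniformly integrable and $A_1\gtrsim1$, the map $F\mapsto\tau$ is continuous on $\bar{\mathcal F}$.

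**Ergodicity.** Let $D^t=(X_i^t,W_i^t,Y_i^t)_{i\le n}$, and let $Q_F(s)$ be its law given $S^{t-1}=s$. Ties have probability zero, so $Q_F(s)$ is weakly continuous in $(F,s)$.

By Lemma 11, the law of $S^t$ given $S^{t-1}$ is bounded below by a fixed measure with an everywhere positive density. Doeblin's theorem gives a unique stationary law $\mu_F$, which has the same lower bound. The chain $(S^{t-1},D^t)$ satisfies Doeblin's condition in two steps. Its empirical law therefore converges weakly, almost surely and from any start, to $\Lambda_F=\mu_F\otimes Q_F$.

The laws $\mu_F$ have second moments at most $3n$, so they are tight. If $F_j\to F$, continuity of $Q$ shows that every limit point of $\mu_{F_j}$ is stationary under $F$. Hence $F\mapsto\Lambda_F$ is continuous.

**Identification.** Since $\mu_F$ dominates a positive density, $\Lambda_F$ determines $Q_F(s)$ for almost every $s$, and by continuity for every $s$.

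Fix $s$. Given $X_1$, the treatment $W_1$ depends only on the other agents' reports, so it is independent of agent 1's potential outcomes. It takes both values with positive probability, because $1\le\lceil qn\rceil\le n-1$ and scores have full support. Hence $Q_F(s)$ determines $\mathbb E[\Delta\mid X]$, and with it the signed measures $\mathbb E[f\,\mathbb I(X\in\cdot)]$ for $f\in\{1,\Delta\}$. Dividing their Fourier transforms by that of the noise gives $\mathbb E[f\,\mathbb I(x(s,1)\in\cdot)]$.

Apply Theorem 3 to $\psi(s,x)=\psi_1(s)\psi_2(x)$, where both factors are nonnegative, continuous and compactly supported. Multiply by $f$ and take expectations. Fubini's theorem applies because both integrands in Theorem 3 are nonnegative, with integral at most $\|\psi_1\|_1\|\psi_2\|_\infty$. It follows that $\Lambda_F$ determines $\int\psi_1(s)\mathbb E[f\psi_2(x(s,v))]\,ds$.

By continuity in $s$, it then determines $\mathbb E[f\,\mathbb I(x(s,v)\in\cdot)]$ for all $s$ and all $v\in(0,1]$. These measures determine $s(\beta)$ and $M_f$, and hence $\tau$.

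**Estimation.** Fix a dense sequence in $\bar{\mathcal F}$. Let $\hat F_T$ be its first element for which the Prokhorov distance from $\Lambda_{\hat F_T}$ to the empirical law is within $1/T$ of the infimum. Set $\hat\tau_T=\tau(\hat F_T)$.

Almost surely $\Lambda_{\hat F_T}\to\Lambda_F$. Every limit point $F'$ of $\hat F_T$ then has $\Lambda_{F'}=\Lambda_F$, and so $\tau(F')=\tau(F)$. Compactness and continuity give $\hat\tau_T\to\tau$. ∎

### D.2 Proof of Theorem 6

Let $r$ be the realized threshold. Each agent's expected score is within $O(b)$ of its value at the offer $(\beta,s(\beta),1)$. Since $bL^2$ is small, Lemma 11 shows that, in both halves of the cohort,
$$\mathbb P(U_i\le L^{-2}/2)\ge q+L^{-2}/C,\qquad\mathbb P(U_i\le-L^{-2}/2)\le q-L^{-2}/C.$$
At least $n/2$ agents are ranked. Hoeffding's inequality, conditional on the $O_i$, gives $|r-s|<L^{-2}$ except with probability $2\exp(-nL^{-4}/C)\le0.05$.

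On that event, every ranked agent has $H_i^\Delta=K(U_i)Y_i(1)-K(-U_i)Y_i(0)$. We analyze the estimator with this expression in place of $H_i^\Delta$, which makes the summands independent.

Given the type, $U_i\sim N(-u,1)$ is independent of $X_{i\perp}$, whose mean is $x_\perp$. Also $\mathbb E[O_i]=v_i$. Lemma 9 and (C.1) give
$$\|\mathbb E\hat M_f(v)-M_f(s,v)\|\lesssim e^{-L}\le b^2.$$
Since $\mathbb E\|X_{i\perp}\|^2\lesssim d$, we also have
$$\mathbb E\|\hat M_f(v)-\mathbb E\hat M_f(v)\|^2\lesssim d\|K\|_2^2/n\lesssim b^4.$$
By Lemma 11, the quotient $(M_f(s,1)-M_f(s,1-b))/b$ is within $O(b)$ of $(A_f,B_f)$. Markov's inequality now shows that, with probability at least $0.95$, both pairs $(\hat A_f,\hat B_f)$ have error $O(b)$. The targets are bounded and $A_1\gtrsim1$, so (3.1) gives $\|\hat\tau-\tau\|\lesssim b$. ∎

We also justify the remark after the theorem. Expected scores have derivative $1-J$ in $s$, so they and the population quantile are $\frac13$-Lipschitz in $s$. The population quantile is bounded by $C$. With cohorts of size $m$, each empirical quantile is within $b/2$ of it except with probability $2e^{-mb^2/C}$. Hence $|S^t-s(\beta)|\le C3^{-t}+3b/4$ for $t\ge1$, except with probability $2te^{-mb^2/C}$.

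## E Proofs of Lower Bounds

### E.1 A Common Construction

By rotation, take $\beta=e_1$. Call $\eta\in C^3(\mathbb R^d)$ *admissible* if it vanishes on the axis $\mathbb Re_1$ and
$$\nabla\eta(0)=0,\qquad\|\nabla^2\eta\|\le\tfrac14,\qquad\|\nabla^3\eta\|\le\tfrac1{64}$$
in operator norm. Let $c_\eta$ be the cost with conjugate $\|\nu\|^2/4+\eta(\nu)$. Its Hessian lies between $\frac43I$ and $4I$ and has Lipschitz constant at most $4^3/64=1$, so Assumption 1 holds. Under criterion $e_1$, the first coordinate of its effort path is $\lambda/2$, whatever $\eta$ is.

Given a law for a pair $(z,\eta)$ with $\mathbb Ez^2\le2$, form a population with two groups:

- *Active* agents have mass $m_0$, raw covariates $(s_0+z)e_1$, cost $c_\eta$, and outcomes $Y(1)=1$, $Y(0)=0$.
- The other agents have $Z=0$, $\eta=0$ and $Y(1)=Y(0)=0$.

Let $\Psi(u)=u+\phi(u)/2$. At the offer $(e_1,s_0,1)$, an active agent's margin solves $\Psi(u)=-z$. The other agents' margin solves $\Psi(\bar u)=s_0$. If $m_0\le\min(q,1-q)/2$, we can choose $s_0$ so that
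$$m_0\mathbb E\Phi(u)+(1-m_0)\Phi(\bar u)=q.$$
Then $s(\beta)=s_0$ and $\Phi(\bar u)\in[q/2,(1+q)/2]$, so $|s_0|$ is bounded independently of $m_0$. We fix $m_0$, depending only on $q$, small enough for Assumption 2 to hold.

The second group has $\nabla_\beta p=0$, so $B_1=B_\Delta$. Also $A_1-A_\Delta\gtrsim1$. By (3.1),
$$\tau=m_1\,\mathbb E[\nabla_\beta p\mid\text{active}],\qquad m_1\gtrsim1.\tag{E.1}$$
Both $s_0$ and $m_1$ depend only on the law of $z$, which will be the same under all hypotheses. Potential outcomes reveal only the agent's group. Thus all information about the hypothesis lies in the reports of active agents.

Below, $\zeta$ is a fixed smooth function, supported in $[-1,1]$ and equal to $1$ near $0$.

### E.2 Proof of Theorem 5

**Hypotheses.** Fix a function $\Theta$ with three bounded continuous derivatives that equals $\cos\sqrt t$ for $t\ge0$ and vanishes for $t\le-1$. For large $k$, put
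$$G(\lambda)=(\lambda/\lambda_0)^4\,\Theta\big(2k^2\log(\lambda_0/\lambda)\big)\quad\text{for }\lambda>0,$$
and $G(\lambda)=0$ otherwise. Then $G\in C^3$, $|G^{(j)}|\lesssim k^{2j}$ for $j\le3$, and
$$\Gamma(u):=G(\phi(u))=e^{-2u^2}\cos ku.$$
Let $z\sim N(0,1)$. The two hypotheses are
$$\eta_\pm(\nu)=\pm\alpha\,\nu_2\,\zeta(k^2\nu_2)\,G(\nu_1),\qquad\alpha=\alpha_0k^{-4}.$$
Their derivatives of order $j\le3$ are $O(\alpha k^{2j-2})$, so they are admissible for a small absolute constant $\alpha_0$. The effort paths are $g(\lambda)=\lambda e_1/2\pm\alpha G(\lambda)e_2$.

**Separation.** At equilibrium, an active agent's margin has density $\phi(\Psi(u))\Psi'(u)$, and $J=1/\Psi'(u)$. Also $\lambda G'(\lambda)=-\Gamma'(u)/u$ at $\lambda=\phi(u)$. By (2.2),
$$\mathbb E[\nabla_\beta p\mid\text{active}]=\pm\alpha e_2\int\phi(\Psi(u))\phi(u)\Big[5\Gamma(u)+ke^{-2u^2}\frac{\sin ku}{u}\Big]du.$$
The first term contributes $O(1)$ to the integral. By the Dirichlet integral formula, the second contributes $k(\pi\lambda_0\phi(\lambda_0/2)+o(1))$. Hence $\|\tau_+-\tau_-\|\gtrsim k^{-3}$.

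**Information.** At any offer $(e_1,s,1)$, the pair $(s-X_1,X_2)$ of an active agent has density
$$f_\pm(y)=\int\phi(s-s_0-\Psi(u))\,\Psi'(u)\,\phi(y_1-u)\,\phi(y_2\mp\alpha\Gamma(u))\,du.$$
The other coordinates of $X$ are pure noise. Expanding the last factor gives
$$f_--f_+=2\sum_{j\text{ odd}}\frac{\alpha^j}{j!}\phi^{(j)}(y_2)\int\Omega_j(u)\cos^j(ku)\,du,$$
where $\Omega_j(u)=\phi(s-s_0-\Psi(u))\Psi'(u)\phi(y_1-u)e^{-2ju^2}$ is entire.

We have $|\phi(u)|=e^{({\rm Im}\,u)^2/2}\phi({\rm Re}\,u)$. On the strip $|{\rm Im}\,u|\le1$, this gives $|{\rm Im}\,\Psi|\le2$ and $|\Psi'|\lesssim1$. Therefore, uniformly in $s-s_0$,
$$|\Omega_j(u)|\lesssim e^{2j}\,\phi(y_1-{\rm Re}\,u)\,e^{-2({\rm Re}\,u)^2}.$$
For odd $j$, the function $\cos^j(ku)$ is a convex combination of the functions $e^{\mathrm ilku}$ with $l$ odd. Shifting each contour to ${\rm Im}\,u={\rm sign}(l)$ gains a factor of at most $e^{-k}$. Since $\|\phi^{(j)}\|_1\le\sqrt{j!}$,
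$$\sup_s\|f_+-f_-\|_1\lesssim e^{-k}\sum_j\frac{(\alpha e^2)^j}{\sqrt{j!}}\lesssim e^{-k}.\tag{E.2}$$

**Conclusion.** Take $k=\delta^{-1/3}/C$, with $C$ large enough that $\|\tau_+-\tau_-\|>2\delta$. A $\delta$-accurate design distinguishes the hypotheses, so its two data laws are at total variation distance at least $0.8$. Coupling the two experiments one agent at a time, (E.2) bounds this distance by $O(Ne^{-k})$ for any adaptive choice of thresholds. Thus $N\gtrsim e^k$.

For finite support, replace $z$ by a finitely valued $z'$ that is sufficiently close to it in $L^2$. Best responses are Lipschitz in $Z$, uniformly in $s$, so (E.2) changes by $O(\mathbb E|z-z'|)$. The separation persists because $\nabla_\beta p$ is a bounded continuous function of $z$. ∎

### E.3 Proof of Theorem 7

We use three active types whose responses cancel to leading order at every threshold, as long as the stake is $1$.

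**Hypotheses.** Let $G_1=G_{-1}$ be smooth, even, supported in $\{1/2\le|t|\le3/2\}$, and equal to $(|t|-1)^2$ near $|t|=1$. Put $G_0(t)=-G_1(t-1)-G_1(t+1)$. Then $G_0$ is even, it equals $-2t^2$ near $0$, and
$$\sum_{l=-1}^1G_l(t-l)=0\quad\text{for all }t.\tag{E.3}$$
Each $G_l$ is even and is a multiple of $t^2$ near $0$. So there are $\gamma_l\in C_c^\infty(\mathbb R)$ with $\gamma_l(-\lambda_0t^2/2)=G_l(t)$. They satisfy
$$\gamma_0(0)=0,\qquad\gamma_0'(0)=4/\lambda_0,\qquad\gamma_{\pm1}'(-\lambda_0/2)=0.$$

Set $\chi_l(y)=\gamma_l(y_1)\zeta(\|y_\perp\|^2)$. Let $\rho$ be small, let $\alpha=\alpha_0\rho^4/\sqrt{d-1}$, and let $a\in\{0\}\times[-\alpha,\alpha]^{d-1}$. An active agent draws $l$ uniformly from $\{-1,0,1\}$ and has
$$z=-\frac{\lambda_0}2+l\rho,\qquad\eta_l(\nu)=(a^T\nu)\,\chi_l\Big(\frac{\nu-\lambda_0e_1}{\rho^2}\Big).$$
In the variable $y=(\nu-\lambda_0e_1)/\rho^2$, we have $\eta_l=\rho^2(a^Ty)\chi_l(y)$. Hence $\|\nabla^j\eta_l\|\lesssim\|a\|\rho^{2-2j}$ for $j\le3$, uniformly in $d$. So $\eta_l$ is admissible for a small absolute constant $\alpha_0$. The hypotheses are the vertices of the cube of values of $a$.

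**Separation.** At equilibrium, $u_0=0$ and $u_{\pm1}=\mp\rho+O(\rho^2)$. By (2.2), type $l$ has
$$\nabla_\beta p=\phi(u_l)J\big[\gamma_l(y_1)+\rho^{-2}\phi(u_l)\gamma_l'(y_1)\big]a,\qquad y_1=\frac{\phi(u_l)-\lambda_0}{\rho^2}.$$
For $l=0$ this equals $4\lambda_0\rho^{-2}a$. For $l=\pm1$ it is $O(\rho^{-1})\,a$, because $y_1=-\lambda_0/2+O(\rho)$. By (E.1), $\tau=\kappa a$ for a scalar $\kappa\gtrsim\rho^{-2}$ that does not depend on $a$. We choose $\rho^2=C\delta$, so that $\|\tau\|\ge2\delta$ at every vertex.

**Information.** Fix an offer $(\beta',s,v)$. Write $\nu_l=v\phi(u_l)\beta'$ and $y_l=(\nu_l-\lambda_0e_1)/\rho^2$. The best responses solve
$$x_l=Z_l+\nu_l/2+\nabla\eta_l(\nu_l).\tag{E.4}$$
Here $\|\nabla\eta_l\|\lesssim\rho^4$, and $\nu_l/2$ is a $\frac18$-Lipschitz function of $x_l$. So the points $x_l$, over all $l$ and $a$, lie within $O(\rho)$ of one another.

Differentiating (E.4) in $a_j$, for $j\ge2$, gives
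$$\partial_{a_j}x_l=w_l-v\phi'(u_l)J_l(\beta'^Tw_l)h_l,\qquad w_l=\chi_l(y_l)e_j+y_{l,j}\nabla\chi_l(y_l),\tag{E.5}$$
where $J_l$ and $h_l$ are computed at this offer. In particular, $\|\partial_{a_j}x_l\|\lesssim1$.

Let ${\rm KL}_j$ be the divergence between the laws of one observation under $a$ and under $a^j$. By Lemma 10, for every offer,
$$\sum_{j\ge2}{\rm KL}_j\lesssim d\alpha^2.\tag{E.6}$$

Now suppose that $v=1$, and consider any $a$ in the cube. If no $y_l$ lies in the support of $\chi_l$, all three derivatives in (E.5) vanish. Otherwise, $\|\phi(u_l)\beta'-\lambda_0e_1\|\lesssim\rho^2$ for some $l$. Comparing norms gives $|u_l|\lesssim\rho$, and then $\|\beta'-e_1\|\le C_1\rho^2$ for a constant $C_1$. Since the three responses are close, all three margins are $O(\rho)$.

It follows that $\phi(u_l)=\lambda_0+O(\rho^2)$ and $\beta_1'=1+O(\rho^4)$. Then (E.4) gives $u_l=u_0-l\rho+O(\rho^2)$. With $t=u_0/\rho$, we obtain
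$$y_{l,1}=-\lambda_0(t-l)^2/2+O(\rho),\qquad y_{l\perp}=\lambda_0\beta_\perp'/\rho^2+O(\rho^2).$$
The cancellation (E.3) now yields $\sum_l\chi_l(y_l)=O(\rho)$. Also $|\phi'(u_l)|\lesssim\rho$ and $|y_{l,j}|\le|\beta_j'|/\rho^2$. In all cases, therefore,
$$\Big\|\sum_l\partial_{a_j}x_l\Big\|\lesssim\rho+\omega_j,\qquad\omega_j=\rho^{-2}|\beta_j'|\ \mathbb I\big(\|\beta'-e_1\|\le C_1\rho^2\big).$$
The numbers $\omega_j$ depend only on the offer, and $\sum_{j\ge2}\omega_j^2\le C_1^2$. Integrating along the edge from $a$ to $a^j$ and applying Lemma 10 gives
$$\sum_{j\ge2}{\rm KL}_j\lesssim\alpha^2(1+d\rho^2)\qquad\text{when }v=1.\tag{E.7}$$

**Conclusion.** Estimate $a$ by the signs of the coordinates of $\hat\tau$. If $\|\hat\tau-\tau\|\le\delta$, at most a quarter of the signs are wrong, because $\|\tau\|\ge2\delta$. A $\delta$-accurate design thus has expected error fraction at most $0.35$, and Lemma 8 forces $\overline{\rm KL}\ge0.18$.

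The bounds (E.6) and (E.7) are uniform over the permitted offers, so the chain rule for divergence applies to adaptive designs. It gives $\overline{\rm KL}\lesssim N\rho^8/d$ for every design, and $\overline{\rm KL}\lesssim N\rho^8(1+d\rho^2)/d^2$ for every criterion design. Substituting $\rho^2=C\delta$ proves both claims. ∎
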